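# The Dimension of Unified Representations under Blockwise Missingness and Signal Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that integrate multi-source data from a rank-$r$ factor model return $r$ coordinates per subject. When no feature block is seen by all groups, their guarantees deteriorate as the signal inside a group becomes weak. We ask how many coordinates are needed if nothing is assumed about the signal within groups. For blocks with full-rank loadings, the answer is a packing number $w$ of the missingness pattern: the largest number of subjects that can be selected so that no block is observed on more than $r$ of them. As the noise vanishes, the minimax fraction of signal lost by a $d$-dimensional representation tends to exactly $(1-d/w)_+$. A spectral extension of Anchor Projected PCA uses at most $w$ coordinates and has an error bound in which the subject embeddings do not appear. The threshold persists when every group has full rank, and the minimax rate can then improve by a power of the sample size between dimensions $w-1$ and $w$. The main tool is a sharp eigenvalue inequality for sums of local projections.

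## 1 Introduction

Data sets assembled from several sources usually have two features at once. Each group of subjects is measured on only some blocks of variables, and each group expresses only some of the latent factors strongly. In single-cell studies, for example, batches differ both in their assays and in the cell types they contain.

Liu, Tian and Tang [2026] studied this combination in a rank-$r$ factor model. Their Anchor Projected PCA (APPCA) tolerates weak group signals when one feature block, the anchor, is observed by everyone. Without such a block they link overlapping collections of groups along a chain, and much of the robustness is lost. Each link multiplies their error bound by $1+\sigma_{\max}(\Theta_{\rm new})/\sigma_{\min}(\Theta_{\rm overlap})$, which is large when the overlapping subjects are weak in even one direction.

Their loss measures how well the true embeddings can be read off linearly from the estimated ones, so it makes sense for an estimate with any number $d$ of columns. With $G$ groups, one can avoid alignment altogether by giving each group its own $r$ coordinates, so that $d=Gr$. This leads to our question: *what is the smallest dimension at which a representation can be accurate under arbitrary signal heterogeneity across groups?*

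We answer it for every missingness pattern. The critical dimension is the packing number $w$ defined in (3) below.

* With $w$ columns, a spectral method has an error bound that needs no signal-to-noise, overlap, rank or incoherence condition on the subject embeddings (Theorem 1).
* With $d<w$ columns, every method loses a fraction $1-d/w$ of the signal in the worst case, and this constant is exact (Theorem 2). Downstream linear regression costs exactly $w$ degrees of freedom, whatever method is used (Corollary 1).
* When groups are weak but of full rank, the same number $w$ separates two different minimax rates (Theorem 3).

The difficulty in the upper bound is stability. Groups can be nearly degenerate at many scales, and their estimated subspaces can be mostly noise. We show that the matrix used for alignment has its $(w+1)$th smallest eigenvalue at least $1/(w+1)$, whatever local subspaces it is built from (Proposition 2).

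Section 2 sets up the problem and works through a three-group example. Section 3 gives the estimator, Section 4 the results and Section 5 their limitations. Proofs are in the Supplementary Material at the end.

### 1.1 Related Work

**Integration under Blockwise Missingness.** Zheng, Chang and Allen [2024], Zheng and Tang [2025] and Liu et al. [2026] align local embeddings along chains or trees. Zheng, De and Kunisky [2026] synchronize all pairwise overlaps at once. Ouyang, Cui and Tang [2026] treat generalized factor models in which every source has a nondegenerate factor covariance. These methods all work at the model rank, so our lower bounds apply to them whenever $w>r$.

**Sums of Local Projections.** Recovering a subspace as the null space of a sum of local projections is an established idea. It appears in Jacobs [2001], in the alignment matrix of Zhang and Zha [2004], and in the aggregated projection matrix of Lei and Ross [2023], which has the same form as our matrix (4). Pimentel-Alarcón, Nowak and Boston [2015] characterize identifiability for generic subspaces. Srivastava and Pimentel-Alarcón [2022] give a perturbation bound in terms of an instance-dependent singular value, which can be arbitrarily small. What is new here is an eigenvalue bound that holds for every instance, at the first index where such a bound is possible.

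**Extra Dimensions.** Fan and Liao [2022] show that overestimating the number of factors can be harmless. Larger-than-true dimension is also used to obtain efficient algorithms for classification with missing data [Hazan, Livni and Mansour, 2015] and for masked low-rank approximation [Musco, Musco and Woodruff, 2021]. In our problem the extra dimensions are statistically necessary. We know of no earlier determination of their number.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. The rows of $A$ indexed by $\mathcal J$ form $A_{\mathcal J}$, and the columns indexed by $\mathcal J$ form $A_{\cdot,\mathcal J}$. All projections are orthogonal. The first standard basis vector is $e_1$, and $C$ denotes an absolute constant.

## 2 Problem Setup

The model is
$$X=\Theta\Phi^\top+E,\qquad \Theta\in\mathbb R^{n\times r},\quad \Phi\in\mathbb R^{p\times r}. \tag{1}$$
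The entries of $E$ are independent $N(0,\tau^2)$, and $r$ and $\tau$ are known. Remark 2 covers sub-Gaussian noise of unknown level.

**Missingness.** The subjects form $G$ groups of sizes $n_g\ge r$, and the features form $B$ blocks of sizes $p_b\ge r$. Block $b$ is observed on the groups in a nonempty set $S_b\subseteq[G]$, and every group observes some block. A block is *private* if $|S_b|=1$ and *shared* otherwise. Let $\Theta_g$ and $\Phi_b$ be the rows of $\Theta$ and $\Phi$ for group $g$ and block $b$. Group $g$ observes $p_{(g)}$ features in total, with loadings $\Phi_{(g)}$.

**Heterogeneity.** Each $\Phi_b$ has rank $r$, with arbitrary singular values. The matrices $\Theta_g$ may be ill-conditioned or singular. For positive $\lambda_1,\dots,\lambda_B$, put
$$\mathcal F(\lambda)=\{(\Theta,\Phi):\ \Theta^\top\Theta=nI_r,\ \ \sigma_{\min}^2(\Phi_b)\ge\lambda_b\ \text{for all } b\}.$$

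For $\widehat\Theta\in\mathbb R^{n\times d}$, let $\Pi$ be the projection onto its column space. We use the loss of Liu et al. with a rectangular $H$:
$$\|\Delta\widehat\Theta\|_F=\min_{H\in\mathbb R^{d\times r}}\|\widehat\Theta H-\Theta\|_F=\|(I-\Pi)\Theta\|_F,\qquad \ell=\frac{\|\Delta\widehat\Theta\|_F^2}{nr}. \tag{2}$$
On $\mathcal F(\lambda)$, the number $\ell\in[0,1]$ is the fraction of signal lost. The minimax risk over a class $\mathcal F$ is $\mathcal R_d(\mathcal F)=\inf\sup_{\mathcal F}\mathbb E\ell$. The infimum runs over all estimators with $d$ columns, including randomized ones.

### 2.1 A Motivating Case Study

Take three groups and three blocks, with each block observed by a different pair of groups. Let $r=2$ and $\Theta_g=\sqrt n\,z_go_g^\top$. Here $z_g\in\mathbb R^{n_g}$ is a unit vector, and $o_1^\top,o_2^\top,o_3^\top$ are the rows of a $3\times2$ matrix with orthonormal columns, no two of them parallel. Each group varies in one latent direction, while each pair of groups has full rank.

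**Baseline 1: Align in $r=2$ Dimensions.** The block shared by groups $g$ and $h$ may have loadings $\Phi_b=\Psi_b[\,o_g\ o_h\,]^{-1}$ for a fixed matrix $\Psi_b$. The observed data then do not depend on $o_1,o_2,o_3$. The column space of $\Theta$ can be almost any plane in the span of the three zero-padded vectors $z_g$, and no method can tell which.

**Baseline 2: Do Not Align.** Separate PCA in each group is robust, but it uses $Gr=6$ columns and ignores the shared blocks.

For this particular $\Theta$, three columns are enough. Our results show that three columns are enough for every $\Theta$ on this pattern, also in the presence of noise.

### 2.2 Overview of the Main Result

Define the *packing number* of the pattern by
$$w=\max\Big\{\sum_{g=1}^Gx_g:\ x\in\mathbb Z_{\ge0}^G,\ \ \sum_{g\in S_b}x_g\le r\ \text{ for all } b\Big\}. \tag{3}$$
It satisfies $r\le w\le Gr$.

**Theorem (Informal).** *For every pattern and every $d$, $\ \mathcal R_d(\mathcal F(\lambda))\to(1-d/w)_+$ as $\tau\to0$. At $d=w$, the error is at most that of groupwise PCA plus one low-dimensional PCA error per shared block, weighted by $w+1$.*

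| Shared blocks | $w$ |
|---|---|
| One observed by all groups | $r$ |
| One for each set of $k$ groups | $r+(G-k)\lfloor r/k\rfloor$ |
| One for each consecutive pair in a chain | $r\lceil G/2\rceil$ |
| One between a hub group and each other group | $(G-1)r$ |
| None | $Gr$ |

The three-group pattern above has $w=\lfloor3r/2\rfloor$. In general, $w=r$ exactly when every set of at most $r+1$ groups has a common block. This can happen even if each block is seen by an arbitrarily small fraction of the groups. Supplement F verifies these statements.

## 3 Methodology

The estimator keeps the groupwise PCA and the anchor projection of APPCA. It replaces chain linking by a single eigendecomposition and lets the spectrum choose the dimension.

Put $N=Gr$ and assign $r$ of the coordinates $[N]$ to each group. Let $\mathcal I_b$ be the set of $m_b=r|S_b|$ coordinates assigned to the groups in $S_b$, and let $D_b$ be the projection onto these coordinates. Call $\mathcal J\subseteq[N]$ a *packing* if $|\mathcal J\cap\mathcal I_b|\le r$ for all $b$. By (3), the largest packing has size $w$.

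To make the stages independent, we use Gaussian data fission [Leiner et al., 2025]. Draw an independent copy $E^*$ of the noise, and set $X'=X+E^*$ and $X''=X-E^*$ on the observed entries. These are independent observations from (1) with noise variance $2\tau^2$.

**Algorithm 1 (Widened APPCA).**

1. *Groupwise subspaces.* Let $Q_g\in\mathbb R^{n_g\times r}$ contain the top $r$ left singular vectors of the part of $X'$ observed on group $g$. Set $Q=\operatorname{diag}(Q_1,\dots,Q_G)$.
2. *Projected anchors.* For each block $b$, stack the matrices $Q_g^\top X''_{g,b}$, $g\in S_b$, into $Y_b\in\mathbb R^{m_b\times p_b}$. Let $P_b$ be the projection onto its top $r$ left singular vectors, regarded as an $N\times N$ matrix supported on $\mathcal I_b$.
3. *Alignment.* Form
$$L=\sum_{b=1}^B(D_b-P_b), \tag{4}$$
with eigenvalues $\mu_1\le\dots\le\mu_N$, and set $\mu_{N+1}=\infty$. Let $W_d$ contain orthonormal eigenvectors for $\mu_1,\dots,\mu_d$.
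4. *Output.* Return $\widehat\Theta_d=\sqrt n\,QW_d$. If $d$ is not prescribed, use $\hat d=\min\{d\ge r:(d+1)\mu_{d+1}\ge1\}$.

Ties are broken by any fixed rule. A private block has $P_b=D_b$ and contributes nothing to $L$. If the only shared block is a global anchor, then $\hat d=r$ and the output is APPCA run on the split data.

The rule for $\hat d$ does not require $w$. This matters because computing $w$ is NP-hard: for $r=1$ and $|S_b|=2$, it is the independence number of a graph.

## 4 Theoretical Results

### 4.1 Estimation Error Bound for Algorithm 1

Let $\Xi=Q^\top\Theta$, and define the local errors
$$\rho_g=\|(I-Q_gQ_g^\top)\Theta_g\|,\qquad \epsilon_b=\|(D_b-P_b)\Xi\|.$$
The output lies in the column space of $Q$, so the loss splits orthogonally:
$$\|\Delta\widehat\Theta_d\|_F^2=\|(I-QQ^\top)\Theta\|_F^2+\|(I-W_dW_d^\top)\Xi\|_F^2. \tag{5}$$
The first term is at most $r\sum_g\rho_g^2$. Each $D_b-P_b$ is a projection, so whenever $\mu_{d+1}>0$ the second term satisfies
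$$\|(I-W_dW_d^\top)\Xi\|_F^2\le\frac{\operatorname{tr}(\Xi^\top L\,\Xi)}{\mu_{d+1}}\le\frac r{\mu_{d+1}}\sum_b\epsilon_b^2. \tag{6}$$
The local errors are governed by
$$\mathcal E_1=\sum_{g}\frac{n_g+\sqrt{n_gp_{(g)}}}{\sigma_{\min}^2(\Phi_{(g)})},\qquad \mathcal E_2=\sum_{b\text{ shared}}\frac{m_b+\sqrt{m_bp_b}}{\sigma_{\min}^2(\Phi_b)}.$$

**Theorem 1.** *For every pattern, every $\Theta\in\mathbb R^{n\times r}$ and every $w\le d\le N$,*
$$\mathbb E\|\Delta\widehat\Theta_d\|_F^2\le Cr\tau^2\Big(\mathcal E_1+\frac{d+1}{d+1-w}\,\mathcal E_2\Big).$$
*Moreover, $\hat d\le w$ for every data set, and $\widehat\Theta_{\hat d}$ satisfies the bound stated for $d=w$.*

**Remark 1 (Comparison with Chain Linking).** The right side does not involve $\Theta$. The product of amplification factors in Theorem 3 of Liu et al. is replaced by one number, at most $w+1$, which multiplies only the anchor term. Their three signal-strength conditions are not needed.

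For example, fix the pattern, $r$ and $\tau$. Suppose that $p\lesssim n$, $\sigma^2_{\min}(\Phi_{(g)})\gtrsim n$ and $\sigma^2_{\min}(\Phi_b)\gtrsim n^\beta$. Then $\mathbb E\ell\lesssim n^{-1}+n^{-1/2-\beta}$. For $\beta\ge1/2$ this is the complete-data rate $n^{-1}$.

**Remark 2 (Other Noise and Other Anchors).** Suppose the noise entries are independent and centered, with $\psi_2$-norm at most $\tau$. Run the algorithm with $X'=X''=X$. Theorem 1 then holds with numerators $n_g+p_{(g)}$ in $\mathcal E_1$ and $\sum_{g\in S_b}n_g+p_b$ in $\mathcal E_2$.

The proof also never uses that the anchors in Step 2 are disjoint. They can be any feature sets with rank-$r$ loadings, each observed on a set of groups, as long as these sets cover $[G]$ and $w$ is computed from them. Rank-deficient blocks can therefore be pooled, and very weak blocks can be dropped.

### 4.2 The Exact Cost of Fewer Dimensions

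Let $\varepsilon=C\tau^2n^{-1}\sup_{\mathcal F(\lambda)}\{\mathcal E_1+(w+1)\mathcal E_2\}$, with $C$ as in Theorem 1. The supremum is finite, so $\varepsilon\to0$ as $\tau\to0$.

**Theorem 2.** *For every pattern, every $d\ge1$ and every $\tau\ge0$,*
$$\Big(1-\frac dw\Big)_+\le\ \mathcal R_d(\mathcal F(\lambda))\ \le\Big(1-\frac dw\Big)_++\varepsilon.$$

Thus an $r$-dimensional representation can guarantee only a fraction $r/w$ of the signal. For the three-group pattern with $r=6$, six columns lose one third of the signal in the worst case, however strong the loadings are. Nine columns lose at most $\varepsilon$.

The number $w$ also governs prediction, where no representation has to be formed.

**Corollary 1.** *Suppose we also observe $y=\Theta\gamma+\xi$, where $\xi\sim N(0,\nu^2I_n)$ is independent of $X$. Least squares on $\widehat\Theta_w$ satisfies*
$$\mathbb E\|\hat y-\Theta\gamma\|^2\le\nu^2w+\|\gamma\|^2\,\mathbb E\|\Delta\widehat\Theta_w\|_F^2.$$
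*If $\tau=0$, the minimax value of $\mathbb E\|\hat y-\Theta\gamma\|^2$ over $(\Theta,\Phi)\in\mathcal F(\lambda)$ and $\gamma\in\mathbb R^r$, among all estimators, is exactly $\nu^2w$.*

For comparison, complete data cost $\nu^2r$, and separate regressions in each group cost $\nu^2Gr$.

### 4.3 Weak Groups of Full Rank

The lower bound in Theorem 2 uses singular $\Theta_g$ and loadings with unbounded condition numbers. The threshold depends on neither feature.

**Proposition 1.** *Suppose that some block is shared, $d<w$ and $\tau>0$. Let $\lambda_*$ be the largest $\lambda_b$ over shared blocks. There is $c>0$, depending only on the pattern and $r$, such that for $0<s^2\le cn$ every estimator with $d$ columns has*
$$\mathbb E\ell\ge c\min\Big\{1,\frac{\tau^2}{s^2\lambda_*}\Big\}$$
*at some $(\Theta,\Phi)\in\mathcal F(\lambda)$ with $\sigma_{\min}(\Theta_g)\ge s$ for all $g$ and $\|\Phi_b\|\le3\sqrt{\lambda_b}$ for all $b$.*

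We now adopt the polynomial scaling of Liu et al. Call a pattern *connected* if any two blocks are joined by a sequence of blocks in which consecutive members have a group in common. Fix $r$, exponents $\alpha,\beta\in(0,1)$, and a connected pattern with $G\ge2$ in which every group has a private block. Let $\tau=1$, $n\to\infty$ and $p\lesssim n$.

Set $\lambda_b=n$ for private blocks and $\lambda_b=n^\beta$ for shared blocks. Let $\mathcal F_{\alpha,\beta}$ be the subset of $\mathcal F(\lambda)$ on which $\sigma_{\min}^2(\Theta_g)\ge n^\alpha$ for all $g$. Finally, let $p_*$ be the largest size of a shared block, and put $\zeta=1+p_*/n^{\alpha+\beta}$.

**Theorem 3.** *For each fixed $d$, with constants that do not depend on $n$,*
$$\begin{aligned}
n^{-1}+n^{-(\alpha+\beta)}&\lesssim\mathcal R_d(\mathcal F_{\alpha,\beta})\lesssim n^{-1}+\zeta\, n^{-(\alpha+\beta)}&&\text{if } r\le d<w,\\
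n^{-1}&\lesssim\mathcal R_d(\mathcal F_{\alpha,\beta})\lesssim n^{-1}+\zeta\, n^{-(1+\beta)}&&\text{if } d\ge w.
\end{aligned}$$
*The upper bounds are attained by $\widehat\Theta_r$ and $\widehat\Theta_w$ respectively. In particular, if $p_*\lesssim n^{\alpha+\beta}$, the minimax rate is $n^{-\min(1,\alpha+\beta)}$ for $r\le d<w$ and $n^{-1}$ for $d\ge w$.*

**Remark 3 (A Phase Transition).** The condition $p_*\lesssim n^{\alpha+\beta}$ holds when anchors are weak because they contain only about $n^\beta$ features. Now suppose instead that $p_*\asymp n$ and $\alpha+2\beta\ge1$. The smallest dimension that attains the rate $n^{-1}$ is then $r$ if $\alpha+\beta\ge1$, and exactly $w$ if $\alpha+\beta<1$.

For example, add private blocks to the three-group pattern and take $r=6$, $\alpha=1/4$ and $\beta=1/2$. Every estimator with eight columns has worst-case risk at least of order $n^{-3/4}$, while nine columns give $n^{-1}$.

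### 4.4 A Universal Eigenvalue Bound for Alignment Matrices

Theorem 1 rests on a deterministic inequality that applies to any matrix of the form (4).

**Proposition 2.** *Let $\mathcal I_1,\dots,\mathcal I_B\subseteq[N]$ be any sets of size at least $r$, with coordinate projections $D_b$ and largest packing size $w$. Let $P_b$ be any rank-$r$ projections with $P_b\preceq D_b$. For every $m\le N$, the eigenvalues of $L=\sum_b(D_b-P_b)$ satisfy*
$$\mu_1+\dots+\mu_m\ \ge\ \min_{|\mathcal J|=m}\ \sum_b\big(|\mathcal J\cap\mathcal I_b|-r\big)_+\ \ge\ m-w. \tag{7}$$
*For each $m$, the first inequality is an equality for some choice of the $P_b$. Consequently $\mu_m\ge1-w/m$ always holds, whereas $\mu_w$ can be zero.*

In words, coordinate projections are the worst case. The proof rounds the bottom eigenspace of $L$ to a random set of coordinates by volume sampling [Deshpande et al., 2006]. It uses the fact, found in Hough et al. [2006], that the number of sampled points in a fixed set is distributed as a sum of independent Bernoulli variables.

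Since (7) holds for arbitrary $P_b$, we never have to compare $L$ with a population version. This is why inconsistent local subspaces cause no harm.

## 5 Discussion

Under arbitrary heterogeneity across groups, the dimension of a unified representation is determined by the missingness pattern as well as the rank. Since $w$ is known before any data are collected, it can also guide the choice of which groups should share an assay.

The results have three limitations. First, the loss (2) concerns linear read-outs. When $d>r$, we do not claim that distances between rows of $\widehat\Theta_d$ approximate distances between rows of $\Theta$. Second, we determine the critical dimension only when each block has full-rank loadings. For other loadings, Remark 2 gives an upper bound that need not be tight. Third, the bounds in Theorem 3 can differ by a factor of up to $\zeta$ when $p_*\gg n^{\alpha+\beta}$.

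## Supplementary Material

### A Proof of Proposition 2

Let $V\in\mathbb R^{N\times m}$ contain orthonormal eigenvectors for $\mu_1,\dots,\mu_m$. Draw a random $m$-subset $\mathcal J\subseteq[N]$ with probabilities $\det(V_{\mathcal J})^2$. These sum to one by the Cauchy–Binet formula.

Fix $b$, and let $1\ge\kappa_1\ge\dots\ge\kappa_m\ge0$ be the eigenvalues of $V^\top D_bV$. Cauchy–Binet also gives
$$\mathbb E\,z^{|\mathcal J\cap\mathcal I_b|}=\det\big(V^\top(I+(z-1)D_b)V\big)=\prod_{i=1}^m(1-\kappa_i+\kappa_iz).$$
Hence $|\mathcal J\cap\mathcal I_b|$ has the law of $\sum_i\xi_i$, where the $\xi_i$ are independent Bernoulli$(\kappa_i)$. The first $r$ of them sum to at most $r$, so $(\sum_i\xi_i-r)_+\le\sum_{i>r}\xi_i$. Therefore
$$\mathbb E\big(|\mathcal J\cap\mathcal I_b|-r\big)_+\le\sum_{i>r}\kappa_i.$$

The matrix $K=D_bVV^\top D_b$ has the same nonzero eigenvalues as $V^\top D_bV$. Since $P_b=D_bP_bD_b$ has rank $r$, Ky Fan's maximum principle gives $\operatorname{tr}(V^\top P_bV)=\operatorname{tr}(P_bK)\le\sum_{i\le r}\kappa_i$. It follows that
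$$\operatorname{tr}\big(V^\top(D_b-P_b)V\big)\ge\sum_{i>r}\kappa_i\ge\mathbb E\big(|\mathcal J\cap\mathcal I_b|-r\big)_+.$$
Sum over $b$ and bound the expectation below by the minimum. This proves the first inequality in (7).

Any set $\mathcal J$ becomes a packing after deleting, for each $b$ in turn, at most $(|\mathcal J\cap\mathcal I_b|-r)_+$ elements. At most $w$ elements remain, which proves the second inequality.

For equality, take a minimizing $\mathcal J$. Let $P_b$ project onto $r$ coordinates of $\mathcal I_b$, chosen to include as many elements of $\mathcal J$ as possible. Then $L$ is diagonal, and its diagonal entries over $\mathcal J$ sum to the minimum in (7). For $m=w$ this minimum is zero. Finally, $m\mu_m\ge\mu_1+\dots+\mu_m\ge m-w$. ∎

### B Proof of Theorem 1

We need a PCA bound that holds at every signal strength. The next lemma is close to results of Cai and Zhang [2018], Luo, Han and Zhang [2021], and Proposition 1 of Liu et al. [2026]. We prove the form that we use.

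**Lemma 1.** *Let $Y=A+E\in\mathbb R^{m\times q}$ with $\operatorname{rank}A\le r\le\min(m,q)$. Let $\Pi$ project onto the top $r$ left singular vectors of $Y$, and let $\sigma$ be the $r$th singular value of $A$. Then $\|(I-\Pi)A\|\le4\|E\|$. If $E$ has independent $N(0,\tau^2)$ entries, then for every $k\ge1$,*
$$\big(\mathbb E\|(I-\Pi)A\|^{2k}\big)^{1/k}\le C_k\tau^2\Big(m+\min\Big\{\sqrt{mq},\ \frac{\tau^2mq}{\sigma^2}\Big\}\Big),$$
*where $C_k$ depends only on $k$, and a ratio with $\sigma=0$ is read as $+\infty$.*

*Proof.* Choose $V\in\mathbb R^{q\times r}$ with orthonormal columns and $A=AVV^\top$. For a real number $h$, put
$$T=YV,\qquad\eta=\|EV\|,\qquad\delta=\|E(I-VV^\top)E^\top-hI\|,\qquad u=\|(I-\Pi)T\|.$$
The matrix $YY^\top-hI$ is within $\delta$ of $TT^\top$, which is positive semidefinite of rank at most $r$. By Weyl's inequality, all its eigenvalues after the $r$ largest lie in $[-\delta,\delta]$. Thus $\|(I-\Pi)(YY^\top-hI)\|\le\delta$, and so $\|(I-\Pi)TT^\top\|\le2\delta$. Since $\sigma_{\min}(T)\ge\sigma-\eta$, this gives
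$$u^2\le2\delta\qquad\text{and}\qquad u(\sigma-\eta)\le2\delta.$$

Suppose $\sigma>0$. If $\eta\le\sigma/2$, then $u\le4\delta/\sigma$. Otherwise $u^2\le4\eta\delta/\sigma$, so $u\le\eta+\delta/\sigma$. As $\|(I-\Pi)A\|\le u+\eta$, in all cases
$$\|(I-\Pi)A\|\le2\eta+\min\{\sqrt{2\delta},\,4\delta/\sigma\}. \tag{8}$$
Taking $h=0$ proves the first claim.

For Gaussian noise, take $h=(q-r)\tau^2$. The matrix $EV$ is an $m\times r$ Gaussian matrix, and $E(I-VV^\top)E^\top$ is Wishart with $q-r$ degrees of freedom. By Theorems 4.4.5 and 4.6.1 of Vershynin [2018], with probability at least $1-4e^{-t}$,
$$\eta^2\le C\tau^2(m+t),\qquad\delta\le C\tau^2\big(\sqrt{q(m+t)}+m+t\big).$$
If $q\le m$, every $L^k$ norm of $\delta$ is at most $C_k\tau^2m$, and we use the first term of the minimum in (8). If $q>m$, these norms are at most $C_k\tau^2\sqrt{mq}$, and we may use either term. ∎

*Proof of Theorem 1.* For a matrix $M$ with $r$ columns, $\|M\Phi_b^\top\|\ge\|M\|\,\sigma_{\min}(\Phi_b)$, and likewise for $\Phi_{(g)}$. Applying Lemma 1 to $A=\Theta_g\Phi_{(g)}^\top$ therefore gives $\sum_g\mathbb E\rho_g^2\le C\tau^2\mathcal E_1$.

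Conditionally on $X'$, the matrix $Y_b$ equals $\Xi_{\mathcal I_b}\Phi_b^\top$ plus independent $N(0,2\tau^2)$ noise. Private blocks have $\epsilon_b=0$. So Lemma 1 gives $\sum_b\mathbb E\epsilon_b^2\le C\tau^2\mathcal E_2$.

For $d\ge w$, Proposition 2 gives $1/\mu_{d+1}\le(d+1)/(d+1-w)$ for every data set. Substituting these three bounds into (5) and (6) proves the first claim.

In particular $(w+1)\mu_{w+1}\ge1$, so $\hat d\le w$. By the definition of $\hat d$, we have $1/\mu_{\hat d+1}\le\hat d+1\le w+1$. This proves the second claim. ∎

For Remark 2, use the first claim of Lemma 1 instead, and note that multiplying by $Q^\top$ does not increase the norm of the noise. An $m\times q$ sub-Gaussian noise matrix has $\mathbb E\|E\|^2\le C\tau^2(m+q)$ [Vershynin, 2018, Theorem 4.4.5].

### C Proofs of Theorem 2 and Corollary 1

In all lower bounds, $\mathcal J$ is a fixed packing of size $w$. Also $Z=\operatorname{diag}(Z_1,\dots,Z_G)$ is fixed, where each $Z_g\in\mathbb R^{n_g\times r}$ has orthonormal columns.

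*Lower bound.* Since $w\ge r$, we can choose $r$-element sets $\mathcal K_b$ with $\mathcal J\cap\mathcal I_b\subseteq\mathcal K_b\subseteq\mathcal J$. Fix $\Psi_b\in\mathbb R^{p_b\times r}$ with $\Psi_b^\top\Psi_b=\lambda_bI$. Let $O$ be a uniformly random $w\times r$ matrix with orthonormal columns, with rows indexed by $\mathcal J$. Its $r\times r$ submatrices are almost surely invertible. Set
$$\Theta=\sqrt n\,Z_{\cdot,\mathcal J}\,O,\qquad\Phi_b^\top=O_{\mathcal K_b}^{-1}\Psi_b^\top. \tag{9}$$
Since $\|O_{\mathcal K_b}\|\le1$, this pair lies in $\mathcal F(\lambda)$.

The subjects who observe block $b$ involve only the rows $\mathcal J\cap\mathcal I_b$ of $O$. The product $O_{\mathcal J\cap\mathcal I_b}O_{\mathcal K_b}^{-1}$ consists of fixed rows of the identity matrix. The observed data, and hence the projection $\Pi$ of any estimator, are therefore independent of $O$. Using $\mathbb E\,OO^\top=(r/w)I$, we get
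$$\mathbb E\|\Pi\Theta\|_F^2=\frac{nr}w\,\mathbb E\operatorname{tr}\big(\Pi Z_{\cdot,\mathcal J}Z_{\cdot,\mathcal J}^\top\big)\le\frac{nrd}w.$$
As $\ell=1-\|\Pi\Theta\|_F^2/(nr)$, the Bayes risk is at least $1-d/w$.

*Upper bound.* By Theorem 1, $\widehat\Theta_w$ has risk at most $\varepsilon$. For $d\ge w$, pad it with zero columns. For $d<w$, return a uniformly random $d$-dimensional subspace of its column space. The resulting projection has conditional mean equal to $d/w$ times the projection of $\widehat\Theta_w$. The risk is therefore at most $1-(d/w)(1-\varepsilon)\le1-d/w+\varepsilon$. ∎

*Proof of Corollary 1.* Least squares returns $\Pi y$, where $\Pi$ has rank $w$ and is independent of $\xi$. Its risk is $\nu^2w+\mathbb E\|(I-\Pi)\Theta\gamma\|^2$, which gives the stated bound. By Theorem 1, this risk equals $\nu^2w$ when $\tau=0$.

For the lower bound, use the prior (9), under which the observed part of $X$ is constant. Take $\gamma=Re_1$, where $R\ge0$ and $R^2\sim(t/n)\chi^2_w$ is independent of $O$. Then $\Theta\gamma\sim N(0,tZ_{\cdot,\mathcal J}Z_{\cdot,\mathcal J}^\top)$, and the Bayes risk is $w\nu^2t/(t+\nu^2)$. Let $t\to\infty$. ∎

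### D Proof of Proposition 1

**Step 1: Subject embeddings.** A shared block has $|\mathcal I_b|\ge2r$, so the complement $\mathcal J^c$ has at least $r$ elements. Fix $F\in\mathbb R^{N\times r}$ such that $F_{\mathcal J}$ and $F_{\mathcal J^c}$ both have orthonormal columns and every $r\times r$ submatrix of $F$ is invertible.

Independent uniform choices of the two parts have this property almost surely. Indeed, any $r$ or fewer rows of either part are linearly independent, and their span is uniformly distributed. Let $2c_0$ be the least singular value among the $r\times r$ submatrices of $F$.

Let $u_0=F_{\mathcal J}e_1$, and complete the columns of $F_{\mathcal J}$ to an orthonormal basis of $\mathbb R^{\mathcal J}$ with vectors $u_1,\dots,u_{w-r}$. Fix $0<\theta\le c_0/4$ and put $F^{(0)}=F$. For $1\le j\le w-r$, form $F^{(\pm j)}$ from $F$ by replacing $u_0$ with $\sqrt{1-\theta^2}\,u_0\pm\theta u_j$. Then $\|F^{(j)}-F\|\le2\theta$, so every $r\times r$ submatrix of $F^{(j)}$ has least singular value at least $c_0$.

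Put $s'=s/c_0$. Taking $c\le c_0^2/2$ ensures $s'^2\le n/2$. Let $\Lambda$ be diagonal, with entries $a=\sqrt{n-s'^2}\ge s'$ on $\mathcal J$ and $s'$ on $\mathcal J^c$. The matrices $\Theta^{(j)}=Z\Lambda F^{(j)}$ then satisfy
$$\Theta^{(j)\top}\Theta^{(j)}=nI,\qquad\sigma_{\min}(\Theta^{(j)}_g)\ge s'c_0=s.$$

**Step 2: Loadings.** This time choose $r$-element sets $\mathcal K_b$ with $\mathcal J\cap\mathcal I_b\subseteq\mathcal K_b\subseteq\mathcal I_b$, and take $\Psi_b^\top\Psi_b=4\lambda_bI$. Define
$$H_b^{(j)}=\big(F^{(j)}_{\mathcal K_b}\big)^{-1}F_{\mathcal K_b},\qquad\Phi_b^{(j)\top}=H_b^{(j)}\Psi_b^\top.$$
Then $\|H_b^{(j)}-I\|\le2\theta/c_0\le1/2$. So the singular values of $\Phi_b^{(j)}$ lie in $[\sqrt{\lambda_b},3\sqrt{\lambda_b}]$.

**Step 3: The hypotheses are hard to distinguish.** Up to a fixed isometry, the observed mean of block $b$ consists of the rows $\mathcal I_b$ of $\Lambda F^{(j)}H_b^{(j)}\Psi_b^\top$. The rows in $\mathcal K_b$ do not depend on $j$. For a private block there are no other rows. For a shared block the other rows lie in $\mathcal J^c$, and they differ from their values at $j=0$ by
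$$s'F_{\mathcal I_b\setminus\mathcal K_b}\big(H_b^{(j)}-I\big)\Psi_b^\top.$$
The squared Frobenius distance between the observed means under hypotheses $j$ and $0$ is thus at most $16Brs^2\lambda_*\theta^2/c_0^4$.

Let $\mathbb P_j$ be the law of the data under hypothesis $j$, with density $f_j$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_j,\mathbb P_0)$ is at most the distance between the means divided by $2\tau$. Choose $\theta=c_1\min\{1,\tau/(s\sqrt{\lambda_*})\}$, with $c_1$ small enough in terms of the pattern and $r$. Then
$$\int\min_jf_j\ge1-\sum_j\mathrm{TV}(\mathbb P_j,\mathbb P_0)\ge\tfrac12.$$

**Step 4: No subspace of dimension below $w$ fits all hypotheses.** Let $\Pi$ have rank at most $d$, and let $\ell_j$ be its loss at $\Theta^{(j)}$. Consider the $r$ columns of $\Theta^{(0)}/\sqrt n$ together with the vectors
$$Z_{\cdot,\mathcal J}\,u_j=\frac{(\Theta^{(j)}-\Theta^{(-j)})e_1}{2a\theta},\qquad1\le j\le w-r.$$
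These are $w$ orthonormal vectors, so their squared distances from the range of $\Pi$ sum to at least $w-d\ge1$. Since $2a^2\ge n$,
$$1\le r\ell_0+\sum_{j\ge1}\frac{nr(\ell_j+\ell_{-j})}{2a^2\theta^2}\le\frac r{\theta^2}\sum_j\ell_j.$$
Integrating against $\min_jf_j$ gives $\sum_j\mathbb E_j\ell_j\ge\theta^2/(2r)$. There are at most $2w$ hypotheses, so one of them has risk at least $\theta^2/(4rw)$. ∎

### E Proof of Theorem 3

Write $\Xi_g=Q_g^\top\Theta_g$.

**Lemma 2.** *Suppose the pattern is connected, $G\ge2$, $\|\Xi\|\le\sqrt n$, and $\sigma_{\min}(\Xi_g)\ge\sigma>0$ for all $g$. Then*
$$\|(I-W_rW_r^\top)\Xi\|_F^2\le36B^3\,\frac{nr}{\sigma^2}\sum_b\epsilon_b^2.$$

*Proof.* The left side is at most $nr$, so the claim is trivial if some $\epsilon_b>\sigma/(4B)$. Assume that no $\epsilon_b$ is this large. Then $P_b\Xi$ has rank $r$, and its columns span the range of $P_b$.

Put $\mu=\mu_{r+1}$. Since $P_1$ has rank $r$, the column space of $W_{r+1}$ contains a unit vector $v$ with $P_1v=0$. Define $h_b\in\mathbb R^r$ by $P_bv=P_b\Xi h_b$, so that $h_1=0$, and let $M=\max_b\|h_b\|$. As $v^\top Lv\le\mu$,
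$$\|D_b(v-\Xi h_b)\|=\|(D_b-P_b)(v-\Xi h_b)\|\le t:=\sqrt\mu+\frac{\sigma M}{4B}.$$

If blocks $b$ and $b'$ have a group in common, restricting to its coordinates gives $\sigma\|h_b-h_{b'}\|\le2t$. By connectedness, $M\le2Bt/\sigma=2B\sqrt\mu/\sigma+M/2$. Hence $M\le4B\sqrt\mu/\sigma$ and $t\le2\sqrt\mu$. Using $\sigma\le\sqrt n$, we obtain
$$1\le\sum_b\|D_bv\|^2\le B(\sqrt n\,M+t)^2\le36B^3n\mu/\sigma^2.$$
The claim now follows from (6). ∎

*Upper bounds.* Each group has a private block, so $\sigma_{\min}^2(\Phi_{(g)})\ge n$. Lemma 1 then gives $\mathbb E\rho_g^{2k}\lesssim1$ for every fixed $k$. By Markov's inequality with $k\ge1/\alpha$, the event $\mathcal A=\{\max_g\rho_g\le n^{\alpha/2}/2\}$ fails with probability $O(n^{-1})$. Since $\ell\le1$, its complement contributes $O(n^{-1})$ to the risk. The first term of (5) also contributes $O(n^{-1})$.

The event $\mathcal A$ is determined by $X'$. On it, $\sigma_{\min}(\Xi_g)\ge n^{\alpha/2}/2$ for all $g$. For a shared block, the $r$th singular value of $\Xi_{\mathcal I_b}\Phi_b^\top$ is then at least $n^{(\alpha+\beta)/2}/2$. Lemma 1 gives
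$$\mathbb E[\epsilon_b^2\mid X']\lesssim\zeta\,n^{-\beta}\qquad\text{on }\mathcal A.$$
For $\widehat\Theta_w$, inequality (6) and Proposition 2 bound the remaining risk by $O(\zeta n^{-1-\beta})$. For $\widehat\Theta_r$, Lemma 2 bounds it by $O(\zeta n^{-\alpha-\beta})$. Padding with zero columns covers the other values of $d$.

*Lower bounds.* For $d<w$, Proposition 1 with $s^2=n^\alpha$ and $\lambda_*=n^\beta$ gives the term $n^{-(\alpha+\beta)}$.

It remains to prove the bound $n^{-1}$ for every fixed $d$. Reveal all of $X$, and fix a known $\Phi$ with $\Phi_b^\top\Phi_b=\lambda_bI$. Put $\bar\lambda=\sum_b\lambda_b\in[n,Bn]$. The statistic $X\Phi/\bar\lambda$ is sufficient, and it equals $\Theta$ plus independent $N(0,1/\bar\lambda)$ noise.

Let the columns of $U\in\mathbb R^{n\times(n-N)}$ be an orthonormal basis of the orthogonal complement of the column space of $Z$. Let $\omega$ be uniform on $\{\pm1\}^{n-N}$, and set
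$$\Theta=ZF+\bar\lambda^{-1/2}\,U\omega e_1^\top,$$
where $F$ stacks $G$ copies of $G^{-1/2}\operatorname{diag}\big(\sqrt{n-(n-N)/\bar\lambda},\sqrt n,\dots,\sqrt n\big)$. Then $\Theta^\top\Theta=nI$, and $\sigma_{\min}^2(\Theta_g)\ge(n-1)/G\ge n^\alpha$ for large $n$.

The data reveal each $\omega_i$ with independent $N(0,1)$ noise. The $\omega_i$ are therefore independent under the posterior. Their posterior variances $v_i\le1$ have as common mean an absolute constant $c_2>0$. For any estimator with $d$ columns,
$$\mathbb E\|(I-\Pi)\Theta e_1\|^2\ge\bar\lambda^{-1}\,\mathbb E\operatorname{tr}\big((I-\Pi)U\operatorname{diag}(v)U^\top\big)\ge\frac{c_2(n-N)-d}{\bar\lambda}\gtrsim1.$$
Dividing by $nr$ completes the proof. ∎

### F Values of the Packing Number

The first and last rows of the table follow directly from (3).

*All sets of $k$ groups.* The $k$ largest entries of a feasible $x$ sum to at most $r$, so every other entry is at most $\lfloor r/k\rfloor$. Equality is attained by setting all entries to $\lfloor r/k\rfloor$ and adding $r-k\lfloor r/k\rfloor$ to one of them.

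*Chain and hub.* The groups are covered by $\lceil G/2\rceil$ blocks in the chain and by $G-1$ blocks in the hub pattern, which gives the upper bounds. They are attained by putting $x_g=r$ on alternate groups of the chain, or on all groups other than the hub.

*The case $w=r$.* If $w>r$, there is a feasible $x$ with total $r+1$. Its support has at most $r+1$ groups and is contained in no $S_b$. Conversely, suppose some set of at most $r+1$ groups is contained in no $S_b$. Any positive integers on that set with total $r+1$ are then feasible, so $w>r$.

For a sparse example, index both groups and blocks by the lines through the origin in $\mathbb F_q^{r+2}$. Let a group observe a block when the two lines are orthogonal. Any $r+1$ lines have a common orthogonal line, so $w=r$. Each block is seen by a fraction $(q^{r+1}-1)/(q^{r+2}-1)<1/q$ of the groups.
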